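# Doubly Exponential Approximations of Random Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A joint chance-constrained Markov decision process (JCCMDP) models a discounted constrained MDP with random running costs and random transition probabilities. Existing approximations restrict it to stationary policies. We study it over all history-dependent policies and compare it with the informed problem, in which the transition probabilities are revealed in advance. Let $T=1/(1-\alpha)$, where $\alpha$ is the discount factor. Consider a communicating model and an informed plan that depends analytically on the transition probabilities and always uses the same set of actions. We construct one uninformed policy that reproduces the occupation measures of this plan, for all realizations at once, with error at most $\exp(-\exp(\kappa\sqrt T))$. For nondegenerate JCCMDP problems, the informed problem therefore gives the optimal value with a doubly exponentially small gap. Stationary policies lose a constant whenever the limiting informed policy varies with the transition probabilities. A two-state instance has gap $\exp(-\exp(\Theta(\sqrt T)))$, so the rate is sharp.

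**Keywords:** Chance-constrained optimization, Constrained Markov decision process, History-dependent policy, Bernoulli factory.

## 1 Introduction

Consider a Markov decision process (MDP) with finite state space $S$, finite action sets $A(s)$, set of state-action pairs $\mathcal K$, initial distribution $\gamma$ and discount factor $\alpha$. We call $T=1/(1-\alpha)$ the horizon, and a vector $\theta=(\theta(s'|s,a))$ of transition probabilities a kernel. A history consists of past states and actions and the current state. The sets of randomized history-dependent and stationary policies are $F_{HD}$ and $F_S$. The occupation measure of a policy $\pi$ is

$$\rho^\pi_\theta(s,a)=(1-\alpha)\sum_{t\ge0}\alpha^t\,\mathbb P^\pi_\theta(s_t=s,\ a_t=a).$$

A running cost $c$ has expected discounted value $c^\top\rho^\pi_\theta$. For a known kernel, each of $F_{HD}$ and $F_S$ generates exactly the polytope

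$$\mathcal Q^\alpha_\theta=\Big\{\rho\ge0:\ \mathbf 1^\top\rho=1,\ \ \sum_a\rho(s',a)-\alpha\sum_{s,a}\rho(s,a)\theta(s'|s,a)=(1-\alpha)\gamma(s')\ \ \forall s'\Big\}.$$

A point $\rho$ is generated by the stationary policy $f(s,a)\propto\rho(s,a)$. A constrained MDP (CMDP) is thus a linear programming (LP) problem [2, Chapter 3].

Delage and Mannor [3] treated uncertain parameters by chance constraints. Joint constraints and ambiguous cost distributions were studied in [4, 5]. Varagapriya, Singh and Lisser [1] considered the JCCMDP problem in which costs and kernel are both random. They derived convex bounds for its restriction to $F_S$ and asked when that restriction is without loss. Memory is known to help in robust MDPs [6, 7], but these results do not identify the value of the JCCMDP problem over $F_{HD}$.

A lower bound on this value is obtained by revealing the kernel before the process starts. Under the average cost criterion, adaptive policies do as well as informed ones [8]. For finite $T$, regret analysis gives gaps that decay polynomially, see for example [9], and in bandit problems a normalized loss of order $(\ln T)/T$ is unavoidable [10]. Even one wrong action at time zero changes the occupation measure by order $1/T$. We show that the gap can nevertheless be doubly exponentially small. The reason is that the constraints involve expected costs given the kernel, so errors on different trajectories can be made to cancel.

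The closest technical antecedent is the Bernoulli factory [11]. Nacu and Peres [12] showed that a real-analytic function of an unknown coin bias, mapping a closed subinterval of $(0,1)$ into $(0,1)$, can be simulated exactly with a number of tosses that has exponential tails. This does not apply directly here. An output produced at time $t$ would have to be multiplied by $\alpha^{-t}$, whereas action probabilities are bounded. We borrow from [12] the use of power series and of complex parameters. We also use telescoping bias removal, as in [13], and Rao–Blackwell averaging. The distinction between expected and realized occupation measures is discussed in [14].

Our contributions are as follows.

1. One history-dependent policy reproduces any analytic, positive informed plan with error $\exp(-\exp(\kappa\sqrt T))$, uniformly over a compact set of communicating kernels (Theorem 1). The set need not be small, and no independence between rows is required.
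2. We prove a matching obstruction for all history-dependent policies (Theorem 2).
3. For nondegenerate JCCMDP problems, we obtain an exactly feasible policy whose value is within $\exp(-\exp(\kappa\sqrt T))$ of the informed value. We also give conditions under which stationary policies are optimal, and under which they lose a constant (Theorem 3). The rate is attained by an explicit instance (Theorem 4).

The results are asymptotic in $T$ for a fixed model. We do not optimize the constants or claim that the policy can be computed efficiently.

Section 2 defines the problems and collects preliminary results. Section 3 treats the approximation of informed plans. Section 4 applies it to the JCCMDP problem, and Section 5 concludes.

## 2 Joint chance-constrained Markov decision processes

The kernel $\tilde\theta$ and the costs $\tilde c,\tilde d^1,\dots,\tilde d^K$ are drawn once and are not revealed. The JCCMDP problem of [1] is

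$$
\min_{z,\ \pi}\ z\quad\text{s.t.}\quad \mathbb P\big(\tilde c^\top\rho^\pi_{\tilde\theta}\le z\big)\ge p_0,\qquad \mathbb P\big((\tilde d^k)^\top\rho^\pi_{\tilde\theta}\le\xi_k,\ k=1,\dots,K\big)\ge p_1. \tag{1}
$$

Its values over $F_{HD}$ and $F_S$ are denoted by $v_{HD}(\alpha)$ and $v_S(\alpha)$.

A *plan* is a measurable map $\theta\mapsto f_\theta\in F_S$. The *informed problem* is (1) with $\rho^\pi_\theta$ replaced by $\rho_\theta^{f_\theta}$, minimized over plans. Since $\rho^\pi_\theta\in\mathcal Q_\theta^\alpha$, its value $v_I(\alpha)$ satisfies

$$v_I(\alpha)\le v_{HD}(\alpha)\le v_S(\alpha).$$

### 2.1 Basic definitions and results

Let $\mathcal P\subset\mathbb R^N$, $N=|\mathcal K||S|$, be the set of kernels. Norms and distances without a subscript refer to the maximum norm. Let $f^0$ be the uniform policy, and let $P_{\theta,f}$ be the transition matrix of $f\in F_S$. A kernel is *communicating* if $P_{\theta,f^0}$ is irreducible.

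**Definition 1.** Let $\Theta\subset\mathcal P$ be compact. A plan is *$r$-regular on $\Theta$* if it extends holomorphically to $\mathcal U=\{\zeta\in\mathbb C^N:\operatorname{dist}(\zeta,\Theta)<r\}$ with the following properties. The extension is bounded by $2$ and is real at real points. Its value at every point of $\mathcal U\cap\mathcal P$ is a stationary policy with all entries at least $r$.

A plan that is positive and real-analytic near $\Theta$ is $r$-regular for some $r>0$.

**Lemma 1.** *Let $\theta$ range over a compact set of communicating kernels, and let $\beta>0$.*

1. *If $f\in F_S$ has all entries at least $\beta$ and $P=P_{\theta,f}$, then $G=(I-\alpha P+\mathbf 1\gamma^\top)^{-1}$ is bounded uniformly in $\theta$, $f$ and $\alpha\in[0,1]$. The state marginal of $\rho^f_\theta$ is*
$$x^\top=(2-\alpha)\gamma^\top G, \tag{2}$$
*and at $\alpha=1$ this is the invariant distribution. In particular, $x$ is Lipschitz in $(\alpha,P)$ and bounded away from zero for $\alpha$ near $1$.*
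2. *There is an integer $D$ with the following property. Suppose that all action probabilities are at least $1/(2|\mathcal K|)$ during $Dn$ consecutive steps. Then, given any past, every pair is used at least $n$ times in these steps with probability at least $1-e^{-n}$.*

*Proof.* 1. Adding $\mathbf 1\gamma^\top$ replaces the eigenvalue $1-\alpha$ of $I-\alpha P$ by $2-\alpha$ and leaves the others unchanged. They are nonzero because $1$ is a simple eigenvalue of $P$. Compactness gives the bound. Formula (2) follows from $x^\top(I-\alpha P)=(1-\alpha)\gamma^\top$ and $x^\top\mathbf 1=1$.

2. By compactness, there is an $\ell$ such that any block of $\ell$ steps uses all pairs with conditional probability at least $1/2$. Take $D=8\ell$ and apply the Azuma–Hoeffding inequality to the $8n$ blocks. ∎

We realize the process by *stacks*. Each pair $(s,a)$ has its own i.i.d. sequence with law $\theta(\cdot|s,a)$, and the $i$th use of the pair moves to the $i$th entry. An independent seed, whose law does not involve $\theta$, supplies the initial state and the randomization of actions.

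A random vector has *depth $n$* if it is a function, not depending on $\theta$, of the seed and the first $n$ entries of each stack. The trajectory up to time $n$ has depth $n$. Let $\hat\theta_n$ be the empirical kernel of the first $n$ entries.

**Lemma 2.** *Let $Y$ be bounded and of depth $n$, and put $\varphi(\theta)=\mathbb E_\theta\|Y\|$. There is a function $\bar Y$ of $\hat\theta_n$, not depending on $\theta$, such that*

$$\mathbb E_\theta\bar Y=\mathbb E_\theta Y\quad\forall\theta\in\mathcal P,\qquad \|\bar Y\|\le\sup\|Y\|,\qquad \|\bar Y\|\le(n+1)^N\varphi(\hat\theta_n).$$

*Proof.* Average $Y$ over the seed and over all permutations of the first $n$ entries of each stack. This gives $\mathbb E_\theta[Y\mid\hat\theta_n]$ for every $\theta$, and the first two claims follow. There are at most $(n+1)^N$ possible values $y$ of $\hat\theta_n$, and $y$ is a most likely value under $\mathbb P_y$. Hence $\varphi(y)\ge(n+1)^{-N}\|\bar Y(y)\|$. ∎

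For $v\in\mathbb R^m$, let $e_k(v)$ be the average of $\prod_{l\in I}v_l$ over the subsets $I$ of size $k$.

**Lemma 3.** *Let $V_{i,l}$, $i\le N$, $l\le m$, be independent with means $\theta_i$. On polynomials of degree at most $m$ in each variable, define a linear map by $\Lambda(\zeta^k)=\prod_ie_{k_i}(V_{i,\cdot})$. Then $\mathbb E\Lambda(H)=H(\theta)$. Moreover, for every $y\in\mathbb R^N$,*

$$|\Lambda((\zeta-y)^k)|\le\prod_i\Delta_i(y)^{k_i},\qquad\text{where }\ \Delta_i(y)=\frac1m\sum_l|V_{i,l}-y_i|.$$

*Proof.* The first claim follows from independence. Expanding the products gives $\Lambda((\zeta-y)^k)=\prod_ie_{k_i}(V_{i,\cdot}-y_i\mathbf 1)$. Now use Maclaurin's inequality, which states that $e_k(v)\le e_1(v)^k$ for $v\ge0$. ∎

## 3 Approximation of informed plans by history-dependent policies

### 3.1 Upper bound

Fix a compact set $\Theta$ of communicating kernels and an $r$-regular plan, which may depend on $\alpha$. The positive constants $C,\kappa$ may change from line to line. They and the threshold for "large $T$" depend only on $\mathcal K,\gamma,\Theta,r$ and on any tolerance explicitly fixed.

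**The target.** Define the linear map

$$u(\rho)(s,a)=\rho(s,a)-\frac1{|A(s)|}\sum_{b}\rho(s,b).$$

If $\rho,\rho'\in\mathcal Q^\alpha_\theta$ have state marginals $x,x'$, the flow equations give

$$(x-x')^\top(I-\alpha P_{\theta,f^0})=\alpha\sum_{s,a}u(\rho-\rho')(s,a)\,\theta(\cdot|s,a).$$

Therefore

$$\|\rho-\rho'\|_1\le(\alpha T+1)\|u(\rho-\rho')\|_1=T\|u(\rho-\rho')\|_1. \tag{3}$$

It suffices to match $g(\theta)=u(\rho^{f_\theta}_\theta)$.

Formula (2) extends $g$ to complex arguments. By Cauchy's estimate, the plan is uniformly Lipschitz near $\Theta$. Lemma 1 then gives $\sigma<\min(1/6,r/7)$ and $M$, independent of $\alpha$, with two properties:

- All kernels in $\Theta_0=\{\theta\in\mathcal P:\operatorname{dist}(\theta,\Theta)\le\sigma\}$ are communicating.
- On the polydisc of radius $6\sigma$ about any point of $\Theta_0$, the map $g$ is holomorphic and bounded by $M$.

**Payments.** Suppose that a policy uses the action distribution $\pi_t$ in state $s$ at time $t$. We say that it *pays* $(1-\alpha)\alpha^t(\pi_t(a)-f^0(s,a))$ into coordinate $(s,a)$. Then $u(\rho^\pi_\theta)$ is the expected total payment. Both $g$ and all payments sum to zero over the actions of each state. So do the vectors $X_j,Y_j,Z_j$ below.

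Let $R$ be such a vector and let $n\ge T$. To *settle $R$* in a window of $Dn$ steps ending at time $\tau$ means the following. If

$$\|R\|\le\alpha^{\tau}/(2|\mathcal K|), \tag{4}$$

then at each of the first $n$ visits to each state $s$ in the window, use

$$\pi_t(a)=f^0(s,a)+\frac{R(s,a)}{n(1-\alpha)\alpha^t}.$$

In all other cases use $f^0$. All these action probabilities are at least $1/(2|\mathcal K|)$. By Lemma 1, when (4) holds the window pays exactly $R$ with conditional probability at least $1-e^{-n}$, for every $\theta\in\Theta_0$.

**The schedule.** Choose $\beta>0$ such that all entries of $\rho_y^{f_y}$ are at least $2\beta$ for $y\in\Theta_0$ and large $T$. With $q=2D+1$, put

$$t'=\lceil T\ln(1+1/\beta)\rceil,\qquad t_0=t'+D\lceil T\rceil,\qquad t_j=q^jt_0,$$

$$n_0=\lceil\sqrt T\rceil,\qquad n_j=t_{j-1}\ \ (j\ge1),\qquad L_j=t_j/T+\ln t_j,\qquad m_j=\lceil3L_{j+1}\rceil.$$

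Then $L_j\le L_{j+1}\le qL_j$, and $n_j/L_{j+1}\to\infty$ uniformly in $j$ as $T\to\infty$.

Events $E_j$ are called *negligible* if, for each fixed $C'$ and all large $T$,

$$\mathbb P_\theta(E_j)\le e^{-C'L_j}\qquad\text{for all }j\text{ and all }\theta\in\Theta_0.$$

Events of probability at most $Ce^{-\kappa n_j}$ are negligible. Finite unions and a shift of the index by one preserve negligibility.

**Lemma 4.** *There are functions $y_j\in\Theta_0$ and $Z_j$ of the first $n_j$ stack entries such that, for large $T$:*

1. *$\|Z_j\|\le e^{CL_j}$ surely.*
2. *For each fixed $\delta>0$, the events $\{\|y_0-\theta\|>\delta\}$, $\{\|Z_0-g(\theta)\|>\delta\}$ and $\{\|Z_j\|>e^{-2L_j}\}$, $j\ge1$, are negligible.*
3. *$\|\sum_{j\le J}\mathbb E_\theta Z_j-g(\theta)\|\le e^{-L_J}$ for all $J$ and all $\theta\in\Theta_0$.*

*Proof.* Let $y_j$ be a point of $\Theta_0$ nearest to $\hat\theta_{\lfloor n_j/2\rfloor}$. Let $H_j$ be the Taylor polynomial of $g$ at $y_j$ of degree less than $m_j$ in each variable, and let $H_{-1}=0$.

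From the entries with indices in $(\lfloor n_j/2\rfloor,n_j]$ of each stack, form $|S|m_j$ disjoint batches of size $b_j=\lfloor n_j/(2|S|m_j)\rfloor$. Assign $m_j$ batches of stack $(s,a)$ to each coordinate $i=(s,a,s')$, and let $V_{i,l}$ be the frequency of $s'$ in the $l$th of them. With $\Lambda_j$ as in Lemma 3, define

$$Z_j=\Lambda_j(H_j-H_{j-1}).$$

The Taylor coefficients are bounded by $M(6\sigma)^{-|k|}$, and $\Delta_i(y)\le1$ for every kernel $y$. Hence $\|Z_j\|$ and $\|H_j(\theta)\|$ are at most $e^{Cm_j}$. This proves part 1.

Fix $\delta'\in(0,\sigma/2]$. By Hoeffding's inequality, $\{\|y_j-\theta\|>\delta'\}$ is negligible. Outside this event, the polydisc of radius $\sigma$ about $\theta$ lies within $2\sigma$ of $y_j$. On that polydisc,

$$\|H_j-g\|\le C3^{-m_j}\le Ce^{-3L_{j+1}}. \tag{5}$$

Next, $\mathbb E_\theta\Delta_i(\theta)\le b_j^{-1/2}$, which tends to zero uniformly in $j$. One stack entry changes $\Delta_i(\theta)$ by at most $1/(m_jb_j)$. By McDiarmid's inequality, $\{\max_i\Delta_i(\theta)>\delta'\}$ is negligible. Outside this event, let $H$ be a polynomial in the domain of $\Lambda_j$ that is bounded by $M'$ on the same polydisc. Cauchy's estimate and Lemma 3 give

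$$\|\Lambda_jH-H(\theta)\|\le M'\big((1-\delta'/\sigma)^{-N}-1\big)\le CM'\delta'.$$

Apply this to $H_0$ and to $H_j-H_{j-1}$, use (5), and take $\delta'$ small. This proves part 2.

The batches of $\Lambda_j$ are independent of $(y_j,y_{j-1})$. Hence $\sum_{j\le J}\mathbb E_\theta Z_j=\mathbb E_\theta H_J(\theta)$. Part 3 follows from (5), using $\|H_J(\theta)\|\le e^{Cm_J}$ on the negligible event where (5) may fail. ∎

**The policy.** Stage $0$ occupies the times $[0,t_0)$, and stage $j\ge1$ occupies $[t_{j-1},t_j)$. Let $U_j$ be the payment actually made in stage $j$. Define the amount due $X_j$ and the unpaid amount $Y_j$ by

$$X_0=Z_0,\qquad X_j=Z_j+\bar Y_{j-1}\ \ (j\ge1),\qquad Y_j=X_j-U_j. \tag{6}$$

Here $Y_{j-1}$ has depth $t_{j-1}=n_j$, and $\bar Y_{j-1}$ is given by Lemma 2. Thus $X_j$ is a function of the first $n_j$ stack entries. It is defined whether or not the policy observes those entries. Averaging replaces a rare, large unpaid amount by one that has the same mean and is usually small enough to settle.

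Every stage $j$ begins with $Dn_j$ steps of $f^0$. If some pair has still been used fewer than $n_j$ times, the policy keeps $f^0$ until the stage ends. Otherwise it knows $y_j$ and $X_j$, and continues as follows.

- **Stage 0.** Put $\rho'=(1+\beta)\rho_{y_0}^{f_{y_0}}-\beta\rho_{y_0}^{f^0}$. This point lies in $\mathcal Q^\alpha_{y_0}$ and has entries at least $\beta$. Play its stationary policy $f'$ until time $t'$. In the last $D\lceil T\rceil$ steps, settle $X_0$ minus the payment made so far.
- **Stage $j\ge1$.** Settle $X_j$ in the remaining $Dn_j$ steps.

After a final stage $J$, chosen below, the policy uses $f^0$ forever. Each decision depends only on the observed history, so this defines a policy $\pi\in F_{HD}$.

**Lemma 5.** *The events $\{Y_0\ne0\}$ and $\{Y_j\ne0,\ \|\bar Y_{j-1}\|\le e^{-2L_j}\}$, $j\ge1$, are negligible.*

*Proof.* By Lemma 1, having too few visits in an exploration window or a settlement window is negligible. It remains to verify (4).

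Let $j\ge1$ and $\|\bar Y_{j-1}\|\le e^{-2L_j}$. Outside a negligible event, Lemma 4 and $\alpha\ge e^{-2/T}$ give

$$\|X_j\|\le2e^{-2L_j}\le2\alpha^{t_j}/t_j^2.$$

This implies (4) for large $T$.

For stage 0, condition on the first $Dn_0$ steps. Each coordinate of the payment made under $f'$ has the form $(1-\alpha)\sum_{Dn_0\le t<t'}\alpha^t\phi(s_t)$ with $\|\phi\|\le1$. Let $P=P_{\theta,f'}$ and $h=(I-P+\mathbf 1\gamma^\top)^{-1}\phi$. By Lemma 1, $\|h\|\le C$ and $\phi=\bar\phi\mathbf 1+h-Ph$, where $\bar\phi$ is the invariant mean of $\phi$. Summation by parts shows that the coordinate equals

$$(\alpha^{Dn_0}-\alpha^{t'})\bar\phi+O(1/T)+(1-\alpha)\sum_{Dn_0\le t<t'}\alpha^t\big(h(s_{t+1})-Ph(s_t)\big).$$

Fix a small $\delta>0$. By Azuma's inequality, the last term exceeds $\delta$ in absolute value with probability at most $2e^{-\kappa\delta^2T}$. The factor in front of $\bar\phi$ tends to $1/(1+\beta)$. If $\|y_0-\theta\|\le\delta$, then Lemma 1 shows that $\bar\phi$ is within $C(\delta+1/T)$ of the corresponding coordinate of $u(\rho')=(1+\beta)g(y_0)$.

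Outside a negligible event, both $X_0$ and the payment made before $t'$ are therefore within $C\delta$ of $g(\theta)$, with $C$ independent of $\delta$. Since $t_0=O(T)$, the right side of (4) is bounded below by a positive constant. A small enough fixed $\delta$ gives (4). ∎

**Theorem 1.** *Let $\Theta$ be a compact set of communicating kernels and let $r>0$. There are $\kappa>0$ and $\alpha_0<1$ with the following property. For every $\alpha\in[\alpha_0,1)$ and every $r$-regular plan on $\Theta$, some $\pi\in F_{HD}$ satisfies*

$$\sup_{\theta\in\Theta}\big\|\rho^\pi_\theta-\rho^{f_\theta}_\theta\big\|_1\le\varepsilon_\alpha:=\exp\big(-\exp(\kappa\sqrt T)\big).$$

*Proof.* We have $\|U_j\|\le1$, so (6) gives $\sup\|Y_j\|\le\sum_{i\le j}(\sup\|Z_i\|+1)$. By Lemma 4 and $j+1\le e^{L_j}$, there is a constant $C_1$ such that $\|Y_j\|\le e^{C_1L_j}$ for all $j$.

Put $C_2=C_1+(N+2)q$ and $w_j=(C_2L_j/n_j)^{1/2}$ for $j\ge1$. Since $n_j=t_j/q$,

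$$\sum_{j=1}^Jw_j\le\sqrt{C_2q}\,\Big(\frac J{\sqrt T}+\sum_{j\ge1}\sqrt{\frac{\ln t_j}{t_j}}\Big).$$

The last series tends to zero as $T\to\infty$. We may therefore take $J=\lfloor\kappa'\sqrt T\rfloor$, with a constant $\kappa'>0$, so that $\sum_{j\le J}w_j\le\sigma$. For $j\le J$, the sets

$$\Theta_j=\Big\{\theta\in\mathcal P:\ \operatorname{dist}(\theta,\Theta)\le\sigma-\sum_{i=1}^jw_i\Big\}$$

all contain $\Theta$. We claim that

$$\mathbb E_\theta\|Y_j\|\le e^{-(N+2)L_{j+1}}\qquad\text{for all }\theta\in\Theta_j,\ \ 0\le j\le J. \tag{7}$$

By the choice of $C_2$, it is enough to show that $\mathbb P_\theta(Y_j\ne0)\le e^{-C_2L_j}$. For $j=0$ this follows from Lemma 5.

Assume (7) for $j-1$, and let $\theta\in\Theta_j$. By Hoeffding's inequality,

$$\mathbb P_\theta(\hat\theta_{n_j}\notin\Theta_{j-1})\le2Ne^{-2n_jw_j^2}=2Ne^{-2C_2L_j}.$$

If $\hat\theta_{n_j}\in\Theta_{j-1}$, then Lemma 2 and the induction hypothesis, applied at the kernel $\hat\theta_{n_j}$, give

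$$\|\bar Y_{j-1}\|\le(n_j+1)^Ne^{-(N+2)L_j}\le e^{-2L_j}.$$

Lemma 5 now yields $\mathbb P_\theta(Y_j\ne0)\le(2N+1)e^{-2C_2L_j}\le e^{-C_2L_j}$. The threshold on $T$ does not depend on $j$, so (7) follows.

Since $\mathbb E_\theta\bar Y_j=\mathbb E_\theta Y_j$, the expectations in (6) telescope:

$$u(\rho_\theta^\pi)=\sum_{j\le J}\mathbb E_\theta U_j=\sum_{j\le J}\mathbb E_\theta Z_j-\mathbb E_\theta Y_J.$$

For $\theta\in\Theta$, this is within $2e^{-L_J}$ of $g(\theta)$ by Lemma 4 and (7). Finally, $L_J\ge q^J+\ln T$, so (3) bounds the error by $2|\mathcal K|\exp(-q^J)$. ∎

Let $B\subset\mathcal K$ contain at least one action at each state. If a plan uses only the pairs in $B$ and depends only on their rows, we may apply Theorem 1 after deleting all other pairs. We call the resulting MDP the *$B$-restricted model*.

**Corollary 1.** *Let the costs be deterministic and let $\Theta$ be compact. Suppose that the LP problem*

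$$\min\{c^\top\rho:\ \rho\in\mathcal Q^1_\theta,\ (d^k)^\top\rho\le\xi_k,\ k=1,\dots,K\}$$

*has the same optimal basis for all $\theta\in\Theta$, with positive basic variables and positive nonbasic reduced costs. Suppose also that the model restricted to the basic pairs is communicating for all $\theta\in\Theta$. Then, for $\alpha$ near $1$, one policy is feasible and optimal up to $C\varepsilon_\alpha$ for the discounted CMDP of every $\theta\in\Theta$.*

*Proof.* By compactness, the basis remains optimal for $\alpha$ near $1$. The basic solution is a rational function of $\alpha$ and of the rows of the basic pairs. Its denominator and its entries are bounded away from zero. It thus defines an $r$-regular plan with $r$ independent of $\alpha$, and Theorem 1 applies. ∎

### 3.2 Lower bound

A policy is defined for all kernels, including those outside $\Theta$. A relation that fails at one such kernel cannot hold too accurately on $\Theta$.

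**Theorem 2.** *Let $\theta(v)=(1-v)\theta^0+v\theta^1$, where the kernels $\theta^0,\theta^1$ have the same zero entries, and let $v_0\in(0,1)$. Let $\Gamma(v,\rho)$ be a real polynomial such that $|\Gamma(1,\rho)|\ge\eta>0$ on $\mathcal Q^\alpha_{\theta^1}$ for all $\alpha$ near $1$. There is a constant $C$ such that, for all $\alpha$ near $1$ and all $\pi\in F_{HD}$,*

$$\int_0^{v_0}\Gamma\big(v,\rho^\pi_{\theta(v)}\big)^2\,dv\ge\exp\big(-\exp(C\sqrt T)\big).$$

*Proof.* The entries of $\theta(x)$ that are not identically zero are bounded below for real $x$ near $[0,1]$. For $a>0$ we have $|a+ib|\le a+b^2/(2a)$. Hence every row of $\theta(x+iy)$ has $\ell_1$-norm at most $1+Cy^2$.

Summing over histories shows that $\mathbb P^\pi_{\theta(v)}(s_t=s,a_t=a)$ is a polynomial in $v$. At $v=x+iy$ its modulus is at most $(1+Cy^2)^t$. Choose $w=\kappa/\sqrt T$ such that $\alpha(1+Cw^2)\le1-1/(2T)$. On the complex $w$-neighbourhood of $[0,1]$, the map $v\mapsto\rho^\pi_{\theta(v)}$ is then holomorphic and bounded by $2$. For a constant $M>\eta$, the function $h(v)=\Gamma(v,\rho^\pi_{\theta(v)})/M$ satisfies $|h|\le1$ there.

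We use the two-constants theorem [15] for a slit disc. It gives an absolute constant $\omega\in(0,1)$ with the following property. If a holomorphic function is bounded by $1$ on the disc of radius $w$ about $x$, and by $\delta\le1$ on $[x-w/2,x]$, then it is bounded by $\delta^\omega$ on $[x,x+w/2]$.

Take $T$ so large that $w\le v_0$, and let $\delta=\max_{[0,v_0]}|h|$. At most $n=\lceil2/w\rceil$ applications give

$$\eta/M\le|h(1)|\le\delta^{\omega^n}.$$

Hence $\delta\ge\exp(-\exp(C\sqrt T))$. Cauchy's estimate gives $|h'|\le1/w$ on $[0,1]$. Thus $|h|\ge\delta/2$ on a subinterval of $[0,v_0]$ of length $\delta w/2$. The integral is at least $M^2\delta^3w/8$, and the result follows after increasing $C$. ∎

**Remark 1.** Neither positivity nor smoothness can be dropped from Theorem 1.

For positivity, let $\theta,\theta'$ differ only in the row of $(s,a)$. The time $\tau$ of the first use of this pair has the same law under both kernels. Therefore

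$$\rho^\pi_\theta(s,a)\ge(1-\alpha)\mathbb E\alpha^\tau\ge\rho^\pi_{\theta'}(s,a)/T.$$

If a plan gives the pair mass $0$ under $\theta$ and mass $\eta$ under $\theta'$, every policy has error at least $\eta/(T+1)$.

For smoothness, the proof of Theorem 2 bounds the second derivative of $v\mapsto\rho^\pi_{\theta(v)}$ by $CT$. Comparing second differences at a step of order $1/T$ shows that a corner in the target forces an error of at least $\kappa/T$.

## 4 JCCMDP problem under random running costs and transition probabilities

Let $\Theta$ be the support of $\tilde\theta$, and put

$$\Psi_0(\rho,z)=\mathbb P(\tilde c^\top\rho\le z),\qquad\Psi_1(\rho)=\mathbb P\big((\tilde d^k)^\top\rho\le\xi_k,\ k=1,\dots,K\big).$$

The following conditions concern only the cost distribution and the informed problem at $\alpha=1$.

**Assumption 1.**

1. The costs are independent of $\tilde\theta$. The functions $\Psi_0,\Psi_1$ are real-analytic for $\rho$ near the unit simplex and $z\in\mathbb R$, and $\partial_z\Psi_0>0$.
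2. There are $z^*$, $\lambda^*\ge0$ and $B\subset\mathcal K$ such that the following holds for every $\theta\in\Theta$. The $B$-restricted model is communicating. The function $\mathcal L=\Psi_0(\cdot,z^*)+\lambda^*\Psi_1$ has a unique maximizer $\rho_\theta^*$ on $\mathcal Q^1_\theta$, and its support is $B$. The multipliers of the constraints $\rho(s,a)\ge0$, $(s,a)\notin B$, are positive. The Hessian of $\mathcal L$ at $\rho^*_\theta$ is negative definite on the tangent space $\mathcal T_\theta$ of the face supported on $B$.
3. We have $\mathbb E\Psi_0(\rho^*_{\tilde\theta},z^*)=p_0$. If $\lambda^*=0$, then $\mathbb E\Psi_1(\rho^*_{\tilde\theta})>p_1$. If $\lambda^*>0$, then $\mathbb E\Psi_1(\rho^*_{\tilde\theta})=p_1$, and with positive probability $\nabla\Psi_1(\rho^*_{\tilde\theta})$ is not orthogonal to $\mathcal T_{\tilde\theta}$.

Condition 1 holds for nondegenerate jointly Gaussian costs independent of the kernel. Conditions 2 and 3 require an exact Lagrangian relaxation and a common support, together with the usual nondegeneracy conditions of parametric programming [16]. Let $f^*_\theta$ be the stationary policy of $\rho^*_\theta$.

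### 4.1 Upper and lower bound approximations

**Theorem 3.** *Let Assumption 1 hold.*

1. *There is $\kappa>0$ such that, for all $\alpha$ near $1$,*
$$v_I(\alpha)\le v_{HD}(\alpha)\le v_I(\alpha)+\exp\big(-\exp(\kappa\sqrt T)\big).$$
2. *If $B$ has one action at each state, then $v_S(\alpha)=v_{HD}(\alpha)$ for all $\alpha$ near $1$.*
3. *If $f^*_{\tilde\theta}$ is not almost surely constant, then $\liminf_{\alpha\to1}\,(v_S(\alpha)-v_{HD}(\alpha))>0$.*

*Proof.* We first solve the informed problem. Add $\gamma(s')(\mathbf 1^\top\rho-1)$ to the left side of the flow equation of each state $s'$. The resulting $|S|$ equations sum to $(2-\alpha)(\mathbf 1^\top\rho-1)=0$, so they are equivalent to the equality constraints of $\mathcal Q^\alpha_\theta$. By Lemma 1, their columns indexed by $B$ have rank $|S|$.

Consider the maximization of $\Psi_0(\cdot,z)+\lambda\Psi_1$ on $\mathcal Q^\alpha_\theta$. Its Karush–Kuhn–Tucker (KKT) equations on the face $B$ involve only the rows of $\theta$ in $B$. By condition 2, their Jacobian is nonsingular at $\rho_\theta^*$. The analytic implicit function theorem gives a locally unique analytic solution $\rho(\theta,\alpha,z,\lambda)$ near each point $(\theta,1,z^*,\lambda^*)$ with $\theta\in\Theta$.

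This solution is the global maximizer. Indeed, as the parameters tend to $(\theta,1,z^*,\lambda^*)$, any limit of global maximizers lies in $\mathcal Q^1_\theta$. Comparison with the local solution shows that its value is at least $\mathcal L(\rho_\theta^*)$, so it equals $\rho^*_\theta$. The multipliers converge as well, by the rank condition. Nearby maximizers therefore have support $B$ and coincide with the local solution.

In particular, $\rho_\theta^*$ is continuous on $\Theta$. By uniqueness, it is the same for kernels with the same rows in $B$. Compactness and local uniqueness allow us to glue the local solutions. For all $(\alpha,z,\lambda)$ near $(1,z^*,\lambda^*)$, they define an $r$-regular plan of the $B$-restricted model, with one fixed $r$.

Let $F_0,F_1$ be the expectations of $\Psi_0,\Psi_1$ under this plan, as functions of $(\alpha,z,\lambda)$, and let $W=F_0+\lambda F_1$. The envelope theorem gives $W_z=\mathbb E\,\partial_z\Psi_0>0$ and $W_\lambda=F_1$. Hence

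$$\det\frac{\partial(F_0,F_1)}{\partial(z,\lambda)}=W_z\,W_{\lambda\lambda}.$$

Suppose that $\lambda^*>0$. Differentiating the KKT equations at $(1,z^*,\lambda^*)$ gives $W_{\lambda\lambda}=-\mathbb E[b^\top H^{-1}b]>0$. Here $b$ and $H$ are the gradient of $\Psi_1$ and the Hessian of $\mathcal L$, both restricted to $\mathcal T_{\tilde\theta}$. For $(\alpha,\delta)$ near $(1,0)$, the equations

$$F_0=p_0+\delta,\qquad F_1=p_1+\delta$$

thus have a smooth solution $z(\alpha,\delta)$, $\lambda(\alpha,\delta)>0$. If $\lambda^*=0$, keep $\lambda=0$ and solve only the first equation. In that case $F_1\ge p_1+\delta$ by continuity.

We claim that $v_I(\alpha)=z(\alpha,0)$. The plan for $\delta=0$ is feasible with this value. Suppose that another plan is feasible with a smaller value. At $z=z(\alpha,0)$ and $\lambda=\lambda(\alpha,0)$, it would satisfy $\mathbb E[\Psi_0+\lambda\Psi_1]>p_0+\lambda p_1=W$. This contradicts pointwise maximality.

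1. Let $C$ be a Lipschitz constant in $\rho$ for $\Psi_0$ and $\Psi_1$, valid for $z$ near $z^*$. Apply Theorem 1 to the plan for $\delta=C\varepsilon_\alpha$. The resulting policy changes each probability in (1) by at most $\delta$. It is therefore feasible, with value $z(\alpha,\delta)\le v_I(\alpha)+C'\varepsilon_\alpha$. Decreasing $\kappa$ absorbs $C'$.

2. In this case the optimal informed plan is one deterministic stationary policy, so $v_S=v_I$.

3. Suppose that the claim fails. Then there are $\alpha_n\to1$ and feasible stationary policies $f_n$ with values tending to $z^*$. Let $\rho^n_\theta$ be their occupation measures, and put $D_n(\theta)=\mathcal L(\rho^n_\theta)-\mathcal L(\rho^*_\theta)$. Feasibility gives $\liminf\mathbb ED_n\ge0$. Every limit point of $\rho_\theta^n$ lies in $\mathcal Q^1_\theta$, so $\limsup D_n\le0$ pointwise. By bounded convergence, $D_n\to0$ in $L^1$, and hence almost surely along a subsequence. Uniqueness gives $\rho^n_{\tilde\theta}\to\rho^*_{\tilde\theta}$ almost surely along this subsequence. All limiting state marginals are positive, so $f_n\to f^*_{\tilde\theta}$ almost surely. Since the $f_n$ are not random, $f^*_{\tilde\theta}$ is almost surely constant, a contradiction. ∎

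**Remark 2.** In [1], the kernel is a mean $\mu$ plus a bounded random perturbation. If Assumption 1 holds for the known kernel $\mu$, it holds for every sufficiently small perturbation independent of the costs. Indeed, the proof gives nondegenerate maximizers for all kernels near $\mu$. Averaging over them changes $(F_0,F_1)$ only slightly in the $C^1$ norm, so the equations for $(z^*,\lambda^*)$ still have a nearby solution. The admissible size of the perturbation does not shrink as $\alpha\to1$.

### 4.2 Bounds on gap

**Theorem 4.** *There is a JCCMDP problem with two states, three state-action pairs, one constraint and Gaussian costs such that, for all $\alpha$ near $1$,*

$$\exp\big(-\exp(C\sqrt T)\big)\le v_{HD}(\alpha)-v_I(\alpha)\le\exp\big(-\exp(\kappa\sqrt T)\big),\qquad v_S(\alpha)-v_I(\alpha)\ge\kappa.$$

*Proof.* Let $\mathcal K=\{(0,0),(0,1),(1,0)\}$ and start in state $0$. From every pair, the next state is $1$ with probability $(1+3v)/5$, where $v$ is uniform on $[0,1/3]$. Let $\chi=(0,1,-1)$ and

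$$\Delta=\chi^\top\rho=\rho(0,1)-\rho(1,0).$$

Let $\Phi$ be the standard normal distribution function and put $\psi(t)=\Phi(2/\sqrt{1+t^2})$. Choose $\epsilon>0$ such that $\psi''<0$ on $[-2\epsilon,2\epsilon]$. Take independent standard normal variables $G_0,\dots,G_3$, independent of $v$, and set

$$\tilde c=G_0\mathbf 1+G_1(\chi+\epsilon\mathbf 1),\qquad\tilde d^1=G_2\mathbf 1+G_3(\chi-\epsilon\mathbf 1),\qquad\xi_1=2,\qquad p_0=p_1=\psi(\epsilon).$$

For $z^*=2$ and $\lambda^*=1$, we have $\mathcal L=\psi(\Delta+\epsilon)+\psi(\Delta-\epsilon)$. This function of $\Delta$ is even, has negative second derivative on $[-\epsilon,\epsilon]$, and strictly decreases for $\Delta\ge\epsilon$. Hence

$$\mathcal L\le2p_0-\kappa\Delta^2\qquad\text{for }|\Delta|\le1. \tag{8}$$

Every policy has $\rho(1,0)=\alpha(1+3v)/5\le2/5$. An informed decision-maker can therefore achieve $\Delta=0$ with all three entries of $\rho$ positive. Together with (8), this gives $v_I=2$.

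Since $\psi'(-\epsilon)\ne0$, Assumption 1 holds with $B=\mathcal K$. The probability $f^*_\theta(0,1)=(1+3v)/(4-3v)$ is not constant. Theorem 3 gives the upper bound and the claim about $v_S$.

Now let $(z,\pi)$ be feasible for (1), so that $z\ge2$. Since $\partial_z\Psi_0\le1$, we have $\mathbb E\mathcal L\ge2p_0-(z-2)$. By (8),

$$z-2\ge\kappa\,\mathbb E\Delta^2.$$

At $v=1$ and $\alpha\ge3/4$, every occupation measure has $\rho(1,0)\ge3/5$, and so $|\Delta|\ge1/5$. Theorem 2 with $\Gamma=\Delta$ and $v_0=1/3$ gives the lower bound. ∎

## 5 Conclusions

We studied the JCCMDP problem with random costs and random transition probabilities without restricting the class of policies. In nondegenerate instances whose informed solutions use a common set of actions, the value is determined by known-kernel problems coupled through two scalars. The error is doubly exponentially small in $(1-\alpha)^{-1/2}$, and this rate cannot be improved in general. Stationary policies are optimal when the informed solution is one deterministic policy, and they lose a constant when it varies with the kernel.

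Two questions remain open. The first is the sharp constant in the inner exponent. The second is the size of the gap when the set of useful actions changes with the kernel, where Remark 1 suggests a polynomial rate.
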